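\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{THEOREM}
\newtheorem{cor}{COROLLARY}
\newtheorem{lemma}{LEMMA}
\newtheorem{defn}{DEFINITION}
\newtheorem{note}{NOTE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RSS}{\mathrm{RSS}}

\title{\bf The Rank of a Single Common Causal Variant in Large
Fine-Mapping Studies under the Coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-mapping methods rank the variants of a locus, but the rank attained by the
causal variant has mostly been studied by simulation. We derive its asymptotic
distribution in closed form when genotypes come from the coalescent with
recombination. We assume a fully sequenced locus, Gaussian traits with known
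error covariance, and one causal variant that is common and clearly detectable
in each of a fixed number of populations. The populations exchange no migrants
during a recent epoch. Their size histories in that epoch are arbitrary, provided
that an effective length of the genealogy diverges. The same law holds for
ranking by a Bayes factor and for an oracle that knows the effects. For a fixed
history with finite present-day sizes and a fixed mutation rate, the probability
that the lead variant is not causal decays as the reciprocal of a weighted sum
of the \emph{logarithms} of the populations' effective sample sizes. In that
setting, no number of tissues measured on $n$ subjects brings this probability
below order $1/\log n$, whereas dividing the subjects among $s$ comparable
populations asymptotically divides it by at least $s$.
\end{abstract}

\section{Introduction}

Fine-mapping aims to decide which of the many associated SNPs at a locus is
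causal. Wen (2014) developed Bayes factors for this task in a system of
simultaneous multivariate regressions (SSMR), which covers several tissues and
several studies at once. In his application to densely imputed genotypes,
linkage disequilibrium (LD) left the causal variants unresolved, and he
recommended reporting regions. This raises the question of how much resolution
such data contain, and what kind of additional data would improve it. The two
designs that motivated his work give two versions of the question.

{\bf Motivating Example 1: More Tissues from the Same Subjects.}
Each additional tissue can strengthen the association signal, but the genotypes
stay the same. How much does a stronger signal raise the chance that the lead
SNP is causal?

{\bf Motivating Example 2: More Populations in a Meta-Analysis.}
A fixed number of subjects can be recruited from one population or from several.
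If effects and allele frequencies agree, both designs give the same total
signal. How much better does the second design localize it?

Existing answers are of three kinds. Udler et al.\ (2010), Maadooliat et al.\
(2016) and Schaid et al.\ (2018) give formulas in which the correlations between
SNPs are specified in advance. Zaitlen et al.\ (2010), van de Bunt et al.\
(2015), Asimit et al.\ (2016) and Wu et al.\ (2017) simulate from reference
genotypes. For pedigrees and experimental crosses there is an analytic theory
(Boehnke, 1994; Kruglyak and Lander, 1995; Dupuis and Siegmund, 1999), in part
based on the two-sided random walks of change-point analysis (Hinkley, 1970).
For population samples it is well understood that resolution comes from the
meioses in the genealogy (Nordborg and Tavar\'e, 2002), and the genomic span of
a given clade has been analyzed (Ignatieva et al., 2025). We know of no earlier
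result giving the distribution of the causal variant's rank when both LD and the
competing SNPs are generated by a population model.

In this paper we obtain that distribution asymptotically, for one common causal
variant, known error covariances and recently isolated populations
(Theorem~\ref{main}). It is determined by one branch length and one explicit
function of the design and the demography. We then use it to answer both
questions under these assumptions. The proof works with the full ancestral
recombination graph. It shows that, to first order, the only competitors of the
causal variant are mutations on a single branch, and that their log likelihoods
form a random walk.

\section{A Joint Model for Phenotypes and Genotypes}

\subsection{Model Description and Notation}

We sample $n_i$ diploid subjects from population $i=1,\dots,s$, put
$n=\sum_i n_i$, and measure $r$ traits on each subject. The phenotypes follow the
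SSMR model with one causal SNP,
\begin{equation}
 Y_i=\one\mu_i'+g_i\beta_i'+E_i .
\end{equation}
The rows of all the $E_i$ are independent, with law $\cN(0,\Sigma_i)$ in
population $i$, and $\Sigma_i$ is known. We condition on the causal genotypes
$g_i\in\{0,1,2\}^{n_i}$. A chromosome has \emph{background} $v=1$ if it carries
the causal mutation and $v=0$ otherwise. Let $n_{iv}$ be the number of sampled
chromosomes in population $i$ with background $v$. With a tilde denoting
centering, set
\[
 \delta_i=\beta_i'\Sigma_i^{-1}\beta_i,\qquad
 z_i^2=\delta_i\|\tilde g_i\|^2,\qquad
 \lambda_i=n_i\min(\delta_i,1).
\]
We call $\lambda_i$ the effective sample size. For a common variant with a
bounded effect it has the order of the noncentrality $z_i^2$.

\subsection{The Ancestral Recombination Graph}

The other SNPs are generated by the ancestral recombination graph (Hudson, 1983;
Griffiths and Marjoram, 1997), conditional on the frequency history of the causal
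allele (Hudson and Kaplan, 1988) and independently of the errors $E_i$. This
history need not be neutral. The locus is $[-a,a]$, with the causal SNP at $0$.
Time runs backward, and time and genetic distance are in coalescent units.
Population $i$ has relative size $N_i(t)$, and background $v$ has frequency
$p_{iv}(t)$ in it. Each ancestral line belongs to a \emph{cell} $(i,v)$.

\begin{enumerate}
\item Each pair of lines in cell $(i,v)$ coalesces at rate
$1/\{N_i(t)p_{iv}(t)\}$.
\item Each line recombines at positions in $dx$ at rate $dx$. Its
\emph{proximal} parent carries the side containing $0$ and stays in the same
cell. Its \emph{distal} parent is in the same population and has background $v$
with probability $p_{iv}(t)$.
\item In the \emph{recent epoch} $[0,\tau]$ lines do not change population. The
$N_i$ are arbitrary positive functions with $1/N_i$ integrable.
\item In the \emph{older epoch} $(\tau,T)$ there are finitely many populations
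of bounded size. Lines move independently between them and keep their
backgrounds. Moves may also occur at finitely many fixed times, which allows
splits and admixture. Cells of frequency zero are never occupied, and all other
rates are bounded on compact subsets of $[\tau,T)$.
\item At time $T$, the origin of the causal allele, all lines of background $1$
merge into one. From then on all lines have background $0$ and belong to one
population of size $1$.
\end{enumerate}

The \emph{path} of a sampled chromosome at position $x$ takes the distal parent
at recombinations positioned between $0$ and $x$, and the proximal parent
otherwise. Mutations form a Poisson process on (points of the graph)
$\times[-a,a]$ with intensity $\kappa>0$, the ratio of the mutation rate to the
recombination rate. A mutation at $x$ is carried by the chromosomes whose paths
at $x$ pass through it. It is a SNP if it is polymorphic in the sample, and all
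SNPs are observed.

\subsection{Two Rankings}

Let $g_{ij}$ be the genotype vector of SNP $j$ in population $i$, with $j=0$ for
the causal SNP. Put $q_{ij}=\tilde g_{ij}/\|\tilde g_{ij}\|$, or $q_{ij}=0$ if
$g_{ij}$ is constant. The \emph{Bayes factor ranking} orders SNPs by
\begin{equation}
 S_j=\sum_{i=1}^s\|\Sigma_i^{-1/2}Y_i'q_{ij}\|^2 .
\end{equation}
Among SNPs that vary in every population, this is the order given by the Bayes
factor of Wen (2014, Lemma 1 and Appendix F.1) when the prior covariance of the
effects is a fixed multiple of the covariance of their estimates.

The \emph{oracle ranking} orders SNPs by $L(g_{\cdot j})+L(2-g_{\cdot j})$, where
$L$ is the likelihood of a candidate causal genotype under the true $\mu_i$,
$\beta_i$ and $\Sigma_i$. Suppose that all SNPs, and both labelings of their
alleles, are equally likely \emph{a priori}. Then this score is proportional to
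the posterior probability of being causal. Under that prior, for every genotype
matrix and every $k$, no procedure is more likely than the oracle to include the
causal SNP in a list of $k$ SNPs.

In both rankings, ties are broken by independent uniform labels. We write $M$ for
the number of SNPs ranked above the causal one. Thus $M=0$ means that the lead
SNP is causal.

\section{Results on the Rank of the Causal Variant}

\subsection{The Rank Law}

Let $\cT$ be the tree formed by the paths at $0$. A point of the graph
\emph{separates} two sets of paths if all paths of one set, and none of the
other, pass through it.

\begin{defn}
The stem is the set of points of $\cT$ that separate the sampled carriers from
the sampled non-carriers. Its length is $\ell$.
\end{defn}

\begin{defn}
For $\eta\in(0,1]^s$, let
\[
 A_{iv}(t)=\int_0^t\frac{dt'}{N_i(t')p_{iv}(t')},\qquad
 u_{iv}(t)=\Big(\frac1{n_{iv}\eta_i}+\frac{A_{iv}(t)}2\Big)^{-1},\qquad
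 R[\eta]=\sum_{i,v}\int_0^\tau p_{i,1-v}\,u_{iv}\,dt .
\]
For $0<\zeta\le\infty$, the resolution function $R(\zeta)$ is $R[\eta]$ at
$\eta_i=1-e^{-\zeta\delta_i}$. We write $R=R(1)$.
\end{defn}

The function $u_{iv}$ is the usual deterministic approximation (Griffiths, 1984)
to the number of ancestors of $n_{iv}\eta_i$ chromosomes. So $R(\zeta)$ is an
effective length of the genealogy of a \emph{subsample}, whose size is set by the
strength of the signal. Each meiosis is weighted by the chance that a
recombination in it changes the background.

We consider any sequence of studies with $n\to\infty$. The quantities $s$, $a$,
$\tau$, $T$, the older epoch and a constant $\varepsilon>0$ are fixed. Everything
else, including $r$, $\kappa$ and the recent history, may vary subject to the
following conditions.

\begin{itemize}
\item[(A1)] $p_{iv}(t)\ge\varepsilon$ on $[0,\tau]$, and each of the three causal
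genotypes occurs in at least $\varepsilon n_i$ subjects of each population $i$.
\item[(A2)] $\lambda_i/\log n\to\infty$ and $z_i^2/r\to\infty$ for every $i$.
\item[(A3)] $R\to\infty$.
\end{itemize}

\begin{theorem}\label{main}
Assume (A1)--(A3) and put $\zeta_\theta=1/(8\sin^2\theta)$. For either ranking,
uniformly in $w\in[0,1]$,
\begin{equation}\label{law}
 \E\,w^M=\E\exp\Big\{-\frac2\pi\int_0^{\pi/2}
 \log\Big(1+\frac{(1-w)\kappa\ell}{R(\zeta_\theta)}\Big)d\theta\Big\}
 +o(\kappa/R).
\end{equation}
Moreover, $\E\ell$ is bounded away from $0$ and $\infty$, and
\begin{equation}\label{mean}
 \E M\sim\frac{2\kappa\,\E\ell}{\pi}\int_0^{\pi/2}\frac{d\theta}{R(\zeta_\theta)}
 \asymp\frac\kappa R .
\end{equation}
If $\kappa=o(R)$, then $\Pr(M>0)\sim\E M$.
\end{theorem}
\begin{proof}
See Appendices A--D.
\end{proof}

At $w=0$, (\ref{law}) gives the probability that the lead SNP is causal. The
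formula is informative whenever $\kappa=O(R)$. This includes the case
$\kappa\asymp R$, in which several SNPs remain in contention in the limit.

\begin{note}
The law is the same for both rankings. Under (A1)--(A3), knowing the effects
exactly, including the tissues in which they vanish, gives no first-order gain in
localization.
\end{note}

\subsection{Explicit Forms for Particular Histories}

\begin{cor}\label{fixed}
Assume (A1) and (A2). Let $N_i$ and $p_{iv}$ be fixed functions, continuous at
$t=0$, with $0<N_i(0)<\infty$. Put
\[
 R_*=4\sum_{i=1}^sN_i(0)\,p_{i0}(0)\,p_{i1}(0)\log\lambda_i .
\]
Then
\[
 \E\,w^M=\E\,\frac{R_*}{R_*+(1-w)\kappa\ell}+o(\kappa/R_*).
\]
The mean $\E\ell$ converges, and for fixed $\kappa$,
\begin{equation}\label{loglaw}
 \Pr(\text{the lead SNP is not causal})\sim\kappa\,\E\ell/R_* .
\end{equation}
\end{cor}

Thus the rank is asymptotically a mixture of geometric laws. Population growth
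changes both the rate and the shape.

\begin{cor}\label{growth}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] If $N_i(t)\asymp t^{-\gamma}$ on $(0,\tau]$, with $\gamma>0$ and
$\kappa$ fixed, then $\Pr(M>0)\asymp1/\sum_i\lambda_i^{\gamma/(1+\gamma)}$.
\item[(b)] Suppose that $\delta_i\to0$ and $\lambda_i\int_0^\tau dt/N_i\to0$ for
all $i$. Put $B=\sum_{i,v}\delta_in_{iv}\int_0^\tau p_{i,1-v}\,dt$, which has the
order of $\sum_iz_i^2$. Then
\[
 \E\,w^M=\E\bigg(\frac{2}{1+\sqrt{1+8(1-w)\kappa\ell/B}}\bigg)^{2}+o(\kappa/B).
\]
\end{enumerate}
\end{cor}

In (b) the relevant meioses are nearly independent, and resolution is
proportional to the noncentrality, as it is in an experimental cross.
Corollary~\ref{fixed} shows how much of this is lost to shared ancestry.

\subsection{Connections to Study Design}

\begin{cor}\label{design}
In the setting of Corollary~\ref{fixed}, let $\kappa$ be fixed.
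\begin{enumerate}
\item[(a)] There is $c>0$, not depending on the number of traits or on their
effects, such that $\Pr(M>0)\ge c/\log n$ for large $n$.
\item[(b)] Suppose that $\delta_i$ and $N_i(0)p_{i0}(0)p_{i1}(0)$ do not depend
on $i$. Let $P_1$ be $\Pr(M>0)$ when all $n$ subjects come from population $1$,
and let $P_s$ be its value when $n/s$ come from each population. If both designs
satisfy (A1) and (A2), then $\limsup P_s/P_1\le1/s$.
\end{enumerate}
\end{cor}

The corollaries are proved in Appendix D. They answer the two motivating
questions for a fixed history. Additional tissues act only through
$\log\lambda_i$, which cannot exceed $\log n_i$. Within one population, halving
the error in (\ref{loglaw}) requires squaring the effective sample size. An
additional population contributes a separate logarithm to $R_*$.

\begin{note}
If sizes and frequencies are constant on $[0,\tau]$ and $n_{iv}=2n_ip_{iv}$, then
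\[
 R(\zeta)=4\sum_iN_ip_{i0}p_{i1}
 \log\{1+n_i(1-e^{-\zeta\delta_i})\tau/N_i\}.
\]
Here $\tau/N_i$ is the drift accumulated in isolation. A term is in its
logarithmic range only when $\lambda_i\tau/N_i$ is large, so closely related
populations need large samples to reach that range.
\end{note}

\section{Discussion}

Power and resolution accumulate differently. The noncentrality of a meta-analysis
is $\sum_iz_i^2$. Under the conditions of Corollary~\ref{fixed} and with bounded
effects, its resolution is a weighted sum of the $\log z_i^2$. A design that is
as good as another for discovery can therefore be several times worse for
fine-mapping.

Several parts of the general problem remain open. We treat one causal variant and
known $\Sigma_i$, whereas Wen's framework allows several variants and unknown
covariances. We do not cover rare or young causal alleles, imputation error,
recombination hotspots, or migration in the recent epoch. The oracle is optimal
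under a uniform prior on SNPs, and functional annotation or evidence of selection
could improve on it. Finally, the results are asymptotic in $R$, which may grow
slowly. We have not assessed their accuracy at present sample sizes.

\appendix

\section{Estimates for the Genealogy}

Throughout the appendices $n$ is large, and $c,C$ are positive constants that
depend only on the fixed quantities. An \emph{$\eta$-subsample} keeps each
sampled chromosome of population $i$ independently with probability $\eta_i$.

By (A1), $u_{i0}\asymp u_{i1}$, $R[\eta]\asymp\sum_{i,v}\int_0^\tau u_{iv}$ and
$z_i^2\asymp n_i\delta_i$. The function $R[\eta]$ is increasing, and
$R[b\eta]\ge bR[\eta]$ for $b\le1$. Hence $R(\zeta)\ge\min(\zeta,1)R$, and
$R[\eta]\asymp R$ whenever $\eta_i\asymp\min(\delta_i,1)$. Also $R\le Cn$.

The paths at a fixed $x$ form a Markov process in which lines coalesce as above
and change background at rate $|x|p_{i,1-v}(t)$. The time at which they have all
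met is dominated by $T$ plus the height of Kingman's (1982) coalescent. It
therefore has bounded moments, also conditionally on the graph up to any time
$t\le\tau$. For $x=0$ we call this time $H$. In particular $\ell\le2H$ has
bounded moments.

Define the random analogue of $R(\zeta)$ by
\begin{equation}
 \Phi(\zeta)=\sum_{i,v}\int_0^\tau p_{i,1-v}(t)
 \sum_{b}\big(1-e^{-\zeta\delta_i|b|}\big)\,dt .
\end{equation}
Here $b$ runs over the lines of $\cT$ in cell $(i,v)$ at time $t$, and $|b|$ is
the number of sampled descendants of $b$.

\begin{lemma}\label{counts}
Let $K=K_{iv}(t)$ be the number of lines of $\cT$ in cell $(i,v)$ at time
$t\le\tau$ that are ancestral to an $\eta$-subsample, and let $u=u_{iv}(t)$.
\begin{enumerate}
\item[(a)] $\E K\le u+1$ and $\E(K+1)^{-1}\le1/u$.
\item[(b)] $\E|\Phi(\zeta)-R(\zeta)|\le C(1+R(\zeta)^{1/2})$ for all $\zeta$.
\item[(c)] The part of $\cT$ ancestral to the subsample has expected length at
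most $C(1+R[\eta])$ in $[0,\tau]$, and at most $C\log(2+R[\eta])$ in $[\tau,H]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the clock $A_{iv}$, $K$ is a death process with rates $\binom k2$ and a
binomial initial value of mean $u(0)$, while $u'=-u^2/2$. By Jensen's inequality,
$f=\E K-1$ satisfies $f'\le-f^2/2$ while it is positive, so $f\le u$. The
generator applied to $1/(k+1)$ is at most $1/2$, and initially
$\E(K+1)^{-1}\le1/u(0)$. This gives the second bound.

(b) By (a),
\[
 \E\frac{(K+1-u)^2}{K+1}=\E(K+1)-2u+u^2\,\E\frac1{K+1}\le2 .
\]
Cauchy--Schwarz gives $\E|K-u|\le1+\sqrt{2(u+2)}$. For
$\eta_i=1-e^{-\zeta\delta_i}$, $\Phi(\zeta)$ is the conditional mean of
$\sum_{i,v}\int_0^\tau p_{i,1-v}K_{iv}$ given $\cT$. Integrating over $t$ proves
(b).

(c) The first bound follows from (a). Since $u$ is nonincreasing, the expected
number of lines at $\tau$ is also at most $C(1+R[\eta])$. After $\tau$, any
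$k\ge C$ lines coalesce at total rate at least $ck^2$, because the number of cells
and their sizes are bounded. The period with $k$ lines thus contributes expected
length at most $C/k$. The periods with fewer than $C$ lines contribute at most
$C\E H$. Sum over $k$ and use Jensen's inequality.
\end{proof}

\begin{lemma}\label{anchors}
We have $\E\ell\ge c$. Choose $k$ sampled chromosomes in each cell, independently
of the graph, and call them anchors. The stem of the anchors contains the stem of
the sample. The probability that the two differ tends to $0$ as $k\to\infty$,
uniformly in the sample sizes and the recent history.
\end{lemma}

\begin{proof}
The quadratic coalescence rate on $(\tau,T)$ bounds the expected number of lines
of $\cT$ at $T$ by a constant. After $T$ the carriers' line stays on the stem
until it meets one of the others. Jensen's inequality gives $\E\ell\ge c$.

The inclusion of stems is immediate. We claim that, with probability arbitrarily
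close to $1$ for large $k$, each cell $(i,v)$ has a time $t_{iv}<T$ with the
following property: its sampled chromosomes have at least two ancestral lines at
$t_{iv}$, and each of these is ancestral to one of its anchors.

Start Kingman's coalescent from infinitely many labels. At time $\sigma_0>0$ it
has finitely many blocks, and their number tends to infinity as $\sigma_0\to0$.
For fixed $\sigma_0$, every block contains one of the first $k$ labels with
probability tending to $1$. This proves the claim for cells with
$A_{iv}(\tau)\ge\sigma_0$.

In any other cell, the anchors still have at least $k'$ lines at $\tau$ with high
probability, if $\sigma_0$ is small and $k$ is large. The process of the fixed
older epoch, started from infinitely many lines in this cell, has the same two
properties at time $\tau+\sigma_1$, by the lower and upper bounds on its rates.
So we may take $t_{iv}=\tau+\sigma_1$. Choosing $\sigma_1$, $k'$, $\sigma_0$ and
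$k$ in this order proves the claim.

Now take a point passed by all anchors of background $v$ and by no others. It is
older than every $t_{iv}$, so all sampled chromosomes of background $v$ pass
through it. No other sampled chromosome does. Indeed, backgrounds do not mix in
$\cT$ before $T$, and from $T$ on each chromosome shares its line with an anchor
from its own cell.
\end{proof}

\section{Excluding Distant SNPs and SNPs off the Stem}

The law of the graph is invariant under permutations of the sampled chromosomes
within cells. We may therefore generate the graph and its mutations first, and
then assign chromosomes to subjects uniformly at random, subject to the $g_i$.

\begin{lemma}\label{pair}
For a SNP $j$, count the chromosomes of population $i$ on which it agrees with the
causal SNP and those on which it disagrees, and let $m_i$ be the smaller count.
Given the graph and its mutations, but not the assignment, the probability that
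$j$ outranks the causal SNP is at most
$C\exp\{-c\sum_i\min(\delta_i,1)m_i\}$ for either ranking.
\end{lemma}

\begin{proof}
First fix the assignment. Let $\RSS_i$ be the residual sum of squares of $g_i$
regressed on $\one$ and $g_{ij}$. Let $\psi$ be the angle between $q_{i0}$ and
$q_{ij}$, so that $z_i^2\sin^2\psi=\delta_i\RSS_i$. (If $q_{ij}=0$, replace it by
a unit vector orthogonal to $\one$ and $q_{i0}$. This only increases $S_j$.)

The matrix $Q=q_{ij}q_{ij}'-q_{i0}q_{i0}'$ has eigenvalues $\pm\sin\psi$ on the
plane of these two vectors, and $q_{i0}'Qq_{i0}=-\sin^2\psi$. For
$y\sim\cN(bq_{i0},I)$, Gaussian integration gives
\[
 \E e^{y'Qy/4}=\Big(1-\frac{\sin^2\psi}4\Big)^{-1/2}
 \exp\Big\{-\frac{b^2\sin^2\psi}{8-2\sin^2\psi}\Big\}
 \le\exp\Big\{\Big(\frac16-\frac{b^2}8\Big)\sin^2\psi\Big\}.
\]
Multiply over the $r$ whitened traits, whose values of $b^2$ sum to
$z_i^2\ge8r/3$, and then over populations. This yields
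$\Pr(S_j\ge S_0)\le\exp(-\sum_i\delta_i\RSS_i/16)$.

For the oracle, one of the two labelings $g^*$ of SNP $j$ must have
$L(g^*)\ge L(g)/2$. We have
$\E\{L(g^*)/L(g)\}^{1/2}=\exp(-\sum_i\delta_i\|g_i^*-g_i\|^2/8)$ and
$\|g_i^*-g_i\|^2\ge\RSS_i$. So the same bound holds up to a constant factor.

The assignments in different populations are independent. It therefore suffices
to prove that $\Pr(\RSS_i<cm_i)\le Ce^{-cm_i}$. Form the $2\times2$ table of
background against allele of $j$, and for each allele take the smaller of its two
counts. The sum of these two numbers is a background total, the number of
agreements, or the number of disagreements. It is thus at least
$\min(3\varepsilon n_i,m_i)\ge3\varepsilon m_i$. Hence some allele $b$ occurs on
at least $\varepsilon m_i$ chromosomes of each background. Let $b'$ be a most
frequent allele of $j$ on background $1$.

Consider subjects with one chromosome of background $v$ and allele $b$, and the
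other of background $1$ and allele $b'$. For $v=0$ and $v=1$ these subjects have
the same genotype at $j$, but their causal genotypes differ by $1$. So $\RSS_i$
is at least half the size of the smaller group.

Fix $v$. In each of $\lfloor\varepsilon m_i/4\rfloor$ rounds, take an unexposed
chromosome of background $v$ and allele $b$, and expose its subject and that
subject's other chromosome. At most $\varepsilon m_i/2\le\varepsilon n_i/2$
chromosomes are exposed in total. By (A1), each round therefore produces a subject
of the required kind with conditional probability at least $\varepsilon/12$. A
binomial tail bound completes the proof.
\end{proof}

For the rest of this appendix take $\eta_i=c_0\min(\delta_i,1)$, with $c_0$ a
small constant. Consider a point through which some but not all of the sampled
paths at $x$ pass. Call it a \emph{proxy at $x$} if, within each population, it
separates the paths at $x$ of the subsampled carriers from those of the subsampled
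non-carriers. Given the graph, this has probability at least
$\prod_i(1-\eta_i)^{m_i}$. Let $\mathcal P_x$ be any sets of points determined by
the graph. Lemma~\ref{pair} and the Poisson law of the mutations give, for any set
$J$ of positions,
\begin{equation}\label{dom}
\begin{split}
 &\E\#\{\text{SNPs at }x\in J,\text{ arising on }\mathcal P_x,
 \text{ that outrank the causal SNP}\}\\
 &\qquad\le C\kappa\int_J
 \E\,\mathrm{length}\{\text{proxies at $x$ in }\mathcal P_x\}\,dx .
\end{split}
\end{equation}
By (A2), the subsample has at least half its expected size in every cell, except
with probability at most $n^{-3}$. The tree at $x$ has expected length at most
$Cn$ and is independent of the subsample. The exceptional event thus contributes
$O(n^{-2})=O(R^{-2})$ to the integrand in (\ref{dom}), and we disregard it in the
next two proofs.

\begin{lemma}\label{far}
The expected length of the proxies at $x$ is at most $C(e^{-c|x|R}+R^{-3/2})$.
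\end{lemma}

\begin{proof}
Choose a population $i$ for which $u=\min(u_{i0},u_{i1})$ satisfies
$\int_0^\tau u\ge cR$. We use only this population. Let $t_2$ be the last time in
$[0,\tau]$ at which $u\ge R^{3/4}$. Then $\int_0^{t_2}u\ge cR$. Let $t_1$ divide
this integral into equal halves.

Start $k\ge1$ lines in cell $(i,1)$ and $m\ge1$ lines in cell $(i,0)$ at time $t$,
and follow their paths at $x$. Let $F_t(k,m)$ be the expected length of the points
that separate the two groups. It is nonincreasing in $k$ and $m$, and it is at
most $C$.

Let $G_t(k,m)$ be the same quantity with one extra line, which starts in cell
$(i,0)$ but is counted in the first group. At any point separating the original
groups, the extra line sides with exactly one of them. Hence
\[
 G_t(k,m)=F_t(k,m)-F_t(k,m+1).
\]
By its definition $G_t$ is also nonincreasing in $m$. Summing the identity from
$\lceil m/2\rceil$ to $m$ gives
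\begin{equation}\label{cost}
 G_t(k,m)\le\frac2m\,F_t(k,\lceil m/2\rceil).
\end{equation}
The same holds with the backgrounds exchanged.

Suppose both groups have at least $\gamma u(t_0)$ lines at a time $t_0\le t_2$,
and put $\gamma'=\min(\gamma/2,1/8)$. Constants may now depend on $\gamma$. We
claim that, if changes of background are suppressed, both groups keep more than
$\gamma'u(t)$ lines throughout $[t_0,t_2]$, except with probability
$Ce^{-cR^{3/4}}$. Indeed, a violation at $t$ means that some group has fallen from
$2j$ to $j=\lfloor\gamma'u(t)\rfloor$ lines within clock time
$A_{iv}(t)\le2/u(t)\le1/(4j)$. This takes $j$ jumps, each of rate at most $2j^2$.
Its probability is at most $\Pr\{\mathrm{Poisson}(j/2)\ge j\}\le e^{-cj}$. Summing
over $j\ge\lfloor\gamma'R^{3/4}\rfloor$ proves the claim.

Let $f(\gamma,t)$ be the supremum of $F_t(k,m)$ over $k,m\ge\gamma u(t)$. Fix
$t'\in[t_0,t_2]$. Run the process from $t_0$, and stop it at the first change of
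background, the first violation, or $t'$, whichever comes first. Until then both
groups have at least two lines, so there are no separating points. Also, until
then the total rate of background changes is at least $c|x|u(t)$. If the process
stops at such a change, apply (\ref{cost}). Otherwise use $F\le C$. By the strong
Markov property,
\[
 f(\gamma,t_0)\le C\exp\Big(-c|x|\int_{t_0}^{t'}u\Big)+Ce^{-cR^{3/4}}
 +CR^{-3/4}\sup_{t_0\le t\le t'}f(\gamma'/2,t).
\]
Taking $t'=t_2$ and using $f\le C$ gives
$f(\gamma,t_0)\le C(e^{-c|x|R}+R^{-3/4})$ for every fixed $\gamma$ and all
$t_0\le t_1$. Insert this bound into the same inequality with $t_0=0$, $t'=t_1$
and $\gamma=1/2$.
\end{proof}

\begin{lemma}\label{off}
For fixed $y$ and $x=y/R$, the expected length of the proxies at $x$ that are not
on the stem tends to $0$.
\end{lemma}

\begin{proof}
Choose $k$ anchors per cell from the subsample. With probability $1-O(k|x|)$ their
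paths at $x$ and at $0$ agree up to time $H$. In that case every proxy is a point
of $\cT$ that is passed, in each population, by exactly the anchors of one
background. This background is the same in all populations, because a point of
$\cT$ passed by both backgrounds is passed by all carriers. So the proxy lies on
the stem of the anchors.

By Lemma~\ref{anchors}, on letting $n\to\infty$ and then $k\to\infty$, the
probability that some proxy is off the stem tends to $0$. All proxies separate two
fixed anchors, so their total length has a bounded second moment. Apply
Cauchy--Schwarz.
\end{proof}

\section{The Random Walk of the Stem Mutations}

For a recombination $\rho$ on $\cT$, let $d_\rho$ be the sum, over the sampled
chromosomes below it, of the $\delta_i$ of their populations. Call $\rho$ a
\emph{switch} if it occurs in $[0,\tau]$ and its distal parent has the opposite
background. Given $\cT$, the switches form a Poisson process with intensity
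$p_{i,1-v}(t)\,dt\,dx$ on each line in cell $(i,v)$. The positions of the
mutations on the stem form an independent Poisson process of rate $\kappa\ell$.
Extend both processes to all $x\in\mathbb R$.

Give the switches independent increments with laws $\cN(-d_\rho/2,d_\rho)$. Let
$Z(x)$ be the sum of the increments, and $D(x)$ the sum of the $d_\rho$, over the
switches positioned between $0$ and $x$. Given $\cT$, the pair $(Z,D)$ is a L\'evy
process on each half-line, the two halves are independent, and
\begin{equation}\label{laplace}
 \E\big[e^{-\zeta D(x)}\mid\cT\big]=e^{-|x|\Phi(\zeta)},\qquad
 \E\big[e^{Z(x)/2}\mid\cT\big]=e^{-|x|\Phi(1/8)} .
\end{equation}
Say that a stem mutation at $x$ \emph{wins} if $Z(x)>0$, or if $Z(x)=0$ and its
tie-breaking label beats that of the causal SNP. Let $M^\circ$ be the number of
winners.

\subsection{The Exact Law of the Number of Winners}

\begin{lemma}\label{walk}
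For $w\in[0,1]$,
\[
 \E[w^{M^\circ}\mid\cT]=\exp\Big\{-\frac2\pi\int_0^{\pi/2}
 \log\Big(1+\frac{(1-w)\kappa\ell}{\Phi(\zeta_\theta)}\Big)d\theta\Big\}.
\]
\end{lemma}

\begin{proof}
We use two classical identities. For a random walk $X_k$, put
$\alpha_k=\Pr(X_k>0)$, and let $\nu_m$ count the positive terms among
$X_1,\dots,X_m$. Then, for $0\le t<1$ (Sparre Andersen, 1954; Spitzer, 1956),
\[
 \sum_{m\ge0}t^m\,\E w^{\nu_m}
 =\exp\sum_{k\ge1}\frac{t^k}k(1-\alpha_k+\alpha_kw^k).
\]
If $\sum_k\alpha_k/k<\infty$, multiplying by $1-t$ and letting $t\uparrow1$ gives
\begin{equation}\label{spitzer}
 \E w^{\nu_\infty}=\exp\Big\{-\sum_{k\ge1}(1-w^k)\alpha_k/k\Big\}.
\end{equation}
The second identity (Craig, 1991) is
$\Pr\{\cN(0,1)>t\}=\pi^{-1}\int_0^{\pi/2}e^{-t^2/(2\sin^2\theta)}d\theta$ for
$t\ge0$.

Condition on $\cT$. The values of $Z$ at successive stem mutations form two
independent random walks, one on each side of $0$. Add independent
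$\cN(0,\sigma^2)$ variables to their steps and let $\sigma\to0$. By
(\ref{laplace}), the probability that the $k$th term is positive decays
geometrically, uniformly for small $\sigma$. So the numbers of positive terms
converge in $L^1$, and we may pass to the limit in (\ref{spitzer}).

The limiting total has the law of $M^\circ$. To see this, note that the tied
mutations are those before the first switch on either side. Their two counts are
independent geometric variables with the same parameter, and are independent of
the values at the other mutations. Given their sum $m$, the causal SNP is
uniformly placed among $m+1$ consecutive terms of the perturbing Gaussian walk.
Its rank among them is therefore uniform, as it is under the labels.

Let $x_k$ be the $k$th stem mutation on one side, and put
$b_\theta=\kappa\ell/\{\kappa\ell+\Phi(\zeta_\theta)\}$. In the limit,
\[
 \alpha_k=\Pr\big\{\cN(0,1)>\tfrac12D(x_k)^{1/2}\big\}
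 =\frac1\pi\int_0^{\pi/2}\E e^{-\zeta_\theta D(x_k)}d\theta
 =\frac1\pi\int_0^{\pi/2}b_\theta^{\,k}\,d\theta .
\]
Finally, $\sum_k(1-w^k)b_\theta^{\,k}/k=\log\{1+(1-w)\kappa\ell/\Phi(\zeta_\theta)\}$.
The two sides give the factor $2$.
\end{proof}

\subsection{Coupling with the Observed Rankings}

\begin{lemma}\label{couple}
Fix $y_0>0$. The increments of $Z$ can be coupled with the phenotypes so that the
following holds for each fixed $y$ with $0<|y|\le y_0$. Place a mutation at
position $x=y/R$ on a uniformly chosen point of the stem. With probability tending
to $1$, it is a SNP, and it outranks the causal SNP if and only if it wins. This
holds for both rankings.
\end{lemma}

\begin{proof}
A \emph{window event} is a recombination positioned in $I=[-y_0/R,y_0/R]$.
Constants may depend on $y_0$. Write $D=D(x)$. The notation $W=o_P(D)$ means that
$\Pr(|W|>bD)\to0$ for every $b>0$, so it also controls the event $D=0$.

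\emph{Step 1: irregular events.}
The \emph{continuation} of a line follows proximal parents. Call a window event on
$\cT$ \emph{irregular} if at least one of the following holds.
\begin{enumerate}
\item[(i)] It occurs after $\tau$, or it lies on the stem.
\item[(ii)] The continuation of one of its two parents has another window event
before $H$.
\item[(iii)] The continuation of its distal parent, of background $v'$ say, does
not pass through exactly the same stem points as the paths at $0$ of the sampled
chromosomes of background $v'$.
\end{enumerate}
Let $D_{\rm irr}$ be the sum of $d_\rho$ over the irregular events. We show that
$D_{\rm irr}=o_P(D)$.

If $R(\infty)\le R^{3/2}$, put $\zeta_*=\infty$. Otherwise choose $\zeta_*$ with
$R(\zeta_*)=R^{3/2}$. Take a subsample with $\eta_i=1-e^{-\zeta_*\delta_i}$, and
count the irregular events ancestral to it. By Lemma~\ref{counts}(c), the expected
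number of type (i) is $O(|I|\log R)$. The expected number of type (ii) in
$[0,\tau]$ is $O(|I|^2R^{3/2})$.

For type (iii), consider an event at time $t\le\tau$ whose distal parent enters a
cell containing $K'$ lines of $\cT$. We claim that (iii) has conditional
probability at most $2/(K'+1)$. We may assume $K'\ge2$, so that no stem point
younger than $t$ is passed by background $v'$. Consider the unrooted tree formed
by the continuations of the distal parent and of all lines of $\cT$ at time $t$.
Condition (iii) says that deleting the distal leaf enlarges the set of points
separating the two backgrounds. A leaf of background $v'$ has this property only
if it is attached directly to the endpoint of that set on its own side, and this
endpoint has degree three. There are at most two such leaves. The $K'+1$ lines in
the cell are exchangeable, which proves the claim.

We have $K'\ge K_{iv'}(t)$, and $K_{i0}$ and $K_{i1}$ are independent. By
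Lemma~\ref{counts}(a) and $u_{i0}\asymp u_{i1}$,
$\E\{K_{iv}/(K_{iv'}+1)\}\le C$ for all $v,v'$. So the expected number of type
(iii) in $[0,\tau]$ is $O(|I|)$. Altogether,
\[
 \E\sum_{\rho\ \rm irregular}\big(1-e^{-\zeta_*d_\rho}\big)\longrightarrow0 .
\]
If $\zeta_*=\infty$, then $D_{\rm irr}=0$ with probability tending to $1$.
Otherwise $\zeta_*D_{\rm irr}\to0$ in probability. In that case
$\zeta_*D\to\infty$ in probability, by (\ref{laplace}), Lemma~\ref{counts}(b) and
$|x|R^{3/2}\to\infty$. In both cases $D_{\rm irr}=o_P(D)$.

\emph{Step 2: genotypes.}
Call the new mutation $j$. Label its alleles so that it would agree with the
causal SNP in the absence of recombination, and put $\Delta_i=g_{ij}-g_i$. A
chromosome below no irregular event is below at most one window event. By
(i)--(iii), it disagrees at the two SNPs exactly when it is below a switch
positioned between $0$ and $x$.

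Let $\phi$ be the largest fraction of a cell's sampled chromosomes that are below
some window event. Then $\E\phi\le C|I|\to0$. Only these chromosomes can disagree.
Hence $\|\Delta_i\|^2=o_P(n_i)$, and $j$ is a SNP with probability tending to $1$.

Regard $D$ as a sum of terms $\delta_i$ over pairs $(\rho,h)$, where $\rho$ is a
switch between $0$ and $x$ and $h$ is a chromosome below it. Let $D_{\rm two}$ be
the part of this sum in which the other chromosome of $h$'s subject is also below
a window event. The random assignment gives
$\E(D_{\rm two}\mid\text{graph})\le2\phi D$. Hence $D_{\rm two}=o_P(D)$.

\emph{Step 3: the coupling.}
Write the increment of each switch $\rho$ as a sum of variables
$\xi_{\rho h}\sim\cN(-\delta_i/2,\delta_i)$ over the chromosomes $h$ below it.
Suppose that $\rho$ is a window event, that it is the only one above $h$, and that
the other chromosome of $h$'s subject is below none. Then set
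\[
 \xi_{\rho h}=\pm\beta_i'\Sigma_i^{-1}\epsilon_h-\delta_i/2 ,
\]
where $\epsilon_h$ is that subject's error vector and the sign is positive if $h$
has background $0$. In all other cases use fresh independent variables. No subject
is used twice, so $Z$ has the required law.

Let $\Lambda=\log\{L(g_{\cdot j})/L(g)\}$, that is,
\[
 \Lambda=\sum_i\big(\Delta_i'E_i\Sigma_i^{-1}\beta_i-\delta_i\|\Delta_i\|^2/2\big).
\]
By Step 2, a subject contributes equally to $\Lambda$ and to $Z(x)$ unless it is
involved in $D_{\rm irr}$ or $D_{\rm two}$. All but the oldest of the window events
above a chromosome are irregular. Hence, given the graph, the mutation and the
assignment, $\Lambda-Z(x)$ is Gaussian with mean and variance
$O(D_{\rm irr}+D_{\rm two})$. The same comparison applies to
$\sum_i\delta_i\|\Delta_i\|^2$ and $D$. Therefore
\begin{equation}\label{close}
 \Lambda=Z(x)+o_P(D+\sqrt D),\qquad
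 \sum_i\delta_i\|\Delta_i\|^2=D+o_P(D).
\end{equation}
On $\{D=0\}$ all the $\Delta_i$ vanish, outside an event of probability $o(1)$, and
both comparisons are then decided by the labels. On $\{D>0\}$, $Z(x)$ has
conditional law $\cN(-D/2,D)$. So $\Pr\{|Z(x)|\le b(D+\sqrt D)\mid D\}\to0$ as
$b\to0$, uniformly in $D>0$. An error of size $o_P(D+\sqrt D)$ therefore changes
the sign of $Z(x)$ with probability $o(1)$.

\emph{Step 4: the two rankings.}
The difference of the oracle scores, divided by $L(g)$, is
$e^\Lambda-1+O_P(n^{-2})$. Indeed, the two reversed labelings are at squared
distance at least $cn_i$ from $g_i$ with probability tending to $1$, so the
square-root identity in the proof of Lemma~\ref{pair} and (A2) apply. If $D>0$,
then $D\ge\min_i\delta_i\ge1/n$, and the remainder is negligible. This settles the
oracle ranking.

For the Bayes factor ranking, fix a population and drop the index $i$. Let $P$ be
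the projection onto the span of $\one$ and $g$. This span has an orthonormal basis
with entries $O(n_i^{-1/2})$, and $\Delta$ has integer entries. Hence
$\|P\Delta\|\le C\|\Delta\|^2/\sqrt{n_i}=o_P(\|\Delta\|)$. For $\Delta\ne0$ write
$q_j=q_0\cos\psi+q^\perp\sin\psi$, where $q^\perp$ is a unit vector and
\[
 q^\perp\sin\psi=(\Delta-P\Delta)/\|\tilde g_j\|,\qquad
 \|\tilde g_j\|=(1+o_P(1))\|\tilde g\|,\qquad \cos\psi=1+o_P(1).
\]
Given the genotypes, $U=\Sigma^{-1/2}Y'q_0$ and $V=\Sigma^{-1/2}Y'q^\perp$ are
independent, with laws $\cN(\|\tilde g\|\Sigma^{-1/2}\beta,I_r)$ and
$\cN(0,I_r)$. The contribution of this population to $(S_j-S_0)/2$ is
\[
 U'V\sin\psi\cos\psi-\tfrac12(\|U\|^2-\|V\|^2)\sin^2\psi .
\]
Put $d=\delta\|\Delta\|^2$, so that $\sin^2\psi=(1+o_P(1))d/z^2$. Since
$r/z^2\to0$, the first term equals $\Delta'E\Sigma^{-1}\beta+o_P(\sqrt d)$, and the
subtracted term equals $d/2+o_P(d)$. Summing over populations and using
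(\ref{close}) gives $(S_j-S_0)/2=Z(x)+o_P(D+\sqrt D)$. The signs agree by Step 3.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\cG=\{\Phi(1/8)\ge R/16\}$. Since $R(1/8)\ge R/8$, Lemma~\ref{counts}(b) gives
$\Pr(\cG)\to1$. Hence $\E(\ell\,1_{\cG^c})\to0$. Fix $y_0$ and use the coupling of
Lemma~\ref{couple}. Then $\E|M-M^\circ1_\cG|$ is at most the sum of five expected
counts.
\begin{enumerate}
\item SNPs outside $I$ that outrank the causal SNP. By (\ref{dom}) and
Lemma~\ref{far}, these contribute at most $C\kappa(e^{-cy_0}/R+R^{-3/2})$.
\item Winners outside $I$, on the event $\cG$. By (\ref{laplace}), these contribute
at most $C\kappa e^{-y_0/16}/R$.
\item SNPs in $I$ and off the stem that outrank the causal SNP. By (\ref{dom}),
Lemmas \ref{far} and \ref{off}, and bounded convergence in $y$, these contribute
$o(\kappa/R)$.
\item Stem mutations in $I$ for which winning and outranking disagree. These
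contribute
$(\kappa/R)\int_{-y_0}^{y_0}\E(\ell\,1\{\text{disagreement at }y/R\})\,dy$. This is
$o(\kappa/R)$ by Lemma~\ref{couple}, Cauchy--Schwarz and bounded convergence.
\item Stem mutations in $I$, on the event $\cG^c$. These contribute
$2\kappa y_0\E(\ell\,1_{\cG^c})/R=o(\kappa/R)$.
\end{enumerate}
The constants in the first two items do not depend on $y_0$, and neither does the
law of $M^\circ1_\cG$. Let $n\to\infty$ and then $y_0\to\infty$. It follows that the
means of $M$ and $M^\circ1_\cG$ differ by $o(\kappa/R)$. So do their generating
functions, uniformly on $[0,1]$.

It remains to replace $\Phi$ by the resolution function in Lemma~\ref{walk}. For
$\zeta\ge1/8$, the variable
\[
 X_\zeta=R\,\big|\Phi(\zeta)^{-1}-R(\zeta)^{-1}\big|\,1_\cG
\]
is at most $16$. By Lemma~\ref{counts}(b), $\E X_\zeta\le CR^{-1/2}$. Hence
$\E(\ell X_\zeta)\to0$ uniformly in $\zeta\ge1/8$. The functions $\log(1+t)$ and
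$e^{-t}$ are $1$-Lipschitz for $t\ge0$, so the replacement costs $o(\kappa/R)$ on
$\cG$. The exponential in (\ref{law}) is always within $C\kappa\ell/R$ of $1$, so
$\cG^c$ also costs $o(\kappa/R)$. This proves (\ref{law}).

Differentiating Lemma~\ref{walk} at $w=1$ gives
$\E[M^\circ\mid\cT]=(2\kappa\ell/\pi)\int_0^{\pi/2}d\theta/\Phi(\zeta_\theta)$. The
same replacement gives (\ref{mean}) with additive error $o(\kappa/R)$. The main term
has order $\kappa/R$, because $c\le\E\ell\le C$, $R(\zeta_\theta)\ge R/8$ for all
$\theta$, and $R(\zeta_\theta)\le R$ for $\theta\ge\pi/4$. Finally, expanding
(\ref{law}) at $w=0$ and using $\E\ell^2\le C$ gives
$\Pr(M>0)=\E M+o(\kappa/R)+O(\kappa^2/R^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{fixed}]
Fix $\zeta\in(0,\infty)$. Then $u_{iv}(0)\asymp\lambda_i$, and
$A_{iv}(t)\sim t/\{N_i(0)p_{iv}(0)\}$ as $t\to0$. Times bounded away from $0$
contribute $O(1)$ to the integral of $u_{iv}$. Hence
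$\int_0^\tau p_{i,1-v}u_{iv}\sim2N_i(0)p_{i0}(0)p_{i1}(0)\log\lambda_i$, and
$R(\zeta)\sim R_*$. In particular (A3) holds. The ratio $R_*/R(\zeta_\theta)$ is
bounded, so bounded convergence in $\theta$ applies in (\ref{law}) and
(\ref{mean}). The law of the stem of $k$ anchors per cell does not depend on $n$.
By Lemma~\ref{anchors} and the moment bounds, $\E\ell$ converges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{growth}]
In (a),
$R\asymp\sum_i\int_0^\tau(\lambda_i^{-1}+t^{1+\gamma})^{-1}dt
\asymp\sum_i\lambda_i^{\gamma/(1+\gamma)}$.
In (b), $u_{iv}(t)\sim\zeta\delta_in_{iv}$ uniformly on $[0,\tau]$, so
$R(\zeta)\sim\zeta B$ for each fixed $\zeta$. Use bounded convergence in $\theta$
and the identity
$\int_0^{\pi/2}\log(1+b\sin^2\theta)\,d\theta=\pi\log\{(1+\sqrt{1+b})/2\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{design}]
Part (a) follows from (\ref{loglaw}), $\lambda_i\le n$ and $\E\ell\ge c$. In (b),
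the ratio of the two values of $R_*$ tends to $s$. The stem of the divided sample
is contained in the stem of $k$ anchors from each of the two cells of population
$1$. By Lemma~\ref{anchors}, the mean length of the latter approaches the limit of
$\E\ell$ for the undivided design as $k\to\infty$. So dividing the sample does not
increase $\lim\E\ell$, and (\ref{loglaw}) gives the result.
\end{proof}

\end{document}
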